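# A SHORT PROOF OF ASYMPTOTIC NORMALITY OF THE KERNEL DENSITY ESTIMATOR FOR A SHORT-RANGE DEPENDENT LINEAR PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_t=\sum_{r\ge0}a_rZ_{t-r}$, where the innovations are i.i.d., centered and square integrable, with a bounded Lipschitz density, and let $\sum_j(\sum_{r\ge j}a_r^2)^{1/2}<\infty$. We give an elementary proof that the kernel density estimator is jointly asymptotically normal at distinct points, for any bounded probability kernel and any bandwidths with $b_n\to0$ and $nb_n\to\infty$. This contains the main theorem of [1]. Two telescoping sums and the Cauchy–Schwarz inequality show that the characteristic function of the normalized estimator is within $O(b_n^{1/2})$ of its value for an independent sample. The proof needs no blocks, no truncation of the process and no limit theorem for dependent variables.

**1. Introduction.** Consider the linear process
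$$X_t=\sum_{r=0}^\infty a_rZ_{t-r},\qquad 0<\sum_{r=0}^\infty a_r^2<\infty,$$
driven by i.i.d. variables $(Z_t)_{t\in\mathbb Z}$ with $EZ_1=0$ and $EZ_1^2<\infty$. Its marginal density $f$ is estimated from $X_1,\dots,X_n$ by
$$f_n(x)=\frac1{nb_n}\sum_{t=1}^nK\Big(\frac{x-X_t}{b_n}\Big).$$
Throughout, $K$ is a bounded probability density, $b_n>0$, $b_n\to0$ and $nb_n\to\infty$.

Asymptotic normality of $f_n$ was obtained for rapidly decreasing coefficients by Chanda [3] and by Hallin and Tran [5]. Under smoothness conditions on the innovations and the kernel, the note [1] reached $|a_r|=O(r^{-a})$, $a>2$, with no further restriction on the bandwidths. Its proof uses Bernstein blocks, bounds on two- and three-dimensional densities, and fourth moments of block sums.

The simplest earlier proof known to us is that of Wu and Mielniczuk [10], who assume a Lipschitz innovation density and only $\sum|a_r|<\infty$. They split $f_n-Ef_n$ into a martingale and a remainder, and bound the remainder by a second, orthogonal decomposition. They then verify convergence of the conditional variances and the Lindeberg condition, and apply the martingale central limit theorem.

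Here the dependence is removed by one inequality, Lemma 3.1. What remains is Parzen's [7] computation for a single observation. Not even the variance of $f_n$ has to be evaluated.

The ingredients of Lemma 3.1 have precedents. Comparing a characteristic function with the product of the marginal ones is Newman's [6] approach to associated variables. The telescoping comes from the Lindeberg method of Rio [8] and of Coulon-Prieur and Doukhan [4]. Its closest form is that of Bardet, Doukhan, Lang and Ragache [2, Lemma 3]. Their application to density estimation [2, Proposition 4.2] assumes a Lipschitz kernel, bounded joint densities, and a dependence rate corresponding to $a>7/2$. Integrating out the recent innovations is the conditioning device of [3] and [1], and an estimate like (3.3) below, for the kernel itself, is in Wang and Woodroofe [9, Lemma 4]. The contribution of this note is to apply that estimate to the exponentials inside the telescoping sum, so that one bound handles all lags.

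**2. Assumptions and the main result.** Put $\rho_j=(\sum_{r\ge j}a_r^2)^{1/2}$ and let $\phi$ be the characteristic function of $Z_1$. The letter $M$ stands for constants independent of $n$ and $j$. Theorem 2.1 of [1] has the following hypotheses, in its numbering.

(A.1) $\int|K(y+a)-K(y)|\,dy\le M|a|$ for all real $a$.

(A.4) $\int|u\phi(u)|\,du<\infty$.

(A.5) $\rho_j^2=O(j^{-(3+\delta)})$ for some $\delta>0$.

(The formulas in (A.4) and (A.5) are partly illegible in the available copy of [1] and are restored from its abstract and proofs. Remark 1 also covers the weaker reading $\int|\phi|<\infty$ of (A.4).)

We need only the following.

(B.1) $Z_1$ has a bounded Lipschitz density.

(B.2) $\sum_{j\ge1}\rho_j<\infty$.

Since $|\phi|\le1$, condition (A.4) gives $\int(1+|u|)|\phi(u)|\,du<\infty$, and (B.1) follows by Fourier inversion. Clearly (A.5) implies (B.2).

After deleting leading zero coefficients and relabelling the innovations, we may assume $a_0\ne0$. Let $g$ be the density of $a_0Z_1$ and $L$ its Lipschitz constant. Then $X_1$ has the bounded continuous density $f(x)=Eg\big(x-\sum_{r\ge1}a_rZ_{1-r}\big)$.

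**Theorem 2.1.** *Assume (B.1) and (B.2); in particular, (A.4) and (A.5) suffice. For any distinct real numbers $x_1,\dots,x_s$,*
$$T_n:=(nb_n)^{1/2}\big(f_n(x_l)-Ef_n(x_l)\big)_{l=1}^s\ \xrightarrow{\ d\ }\ N(0,\Sigma),$$
*where $\Sigma$ is diagonal and $\Sigma_{ll}=f(x_l)\int K^2(u)\,du$.*

**3. Auxiliary results and the proof.** Write $\|Y\|=(E|Y|^2)^{1/2}$, and let $E_k$ denote conditional expectation given $\mathcal F_k=\sigma(Z_t:t\le k)$.

**Lemma 3.1.** *Assume (B.1) and (B.2). For every bounded integrable Borel function $h:\mathbb R\to\mathbb R$,*
$$\Big|E\exp\Big(i\sum_{t=1}^nh(X_t)\Big)-\big(Ee^{ih(X_0)}\big)^n\Big|\le Cn\,\|h(X_0)\|\int|h(y)|\,dy,\tag{3.1}$$
*where $C=L\|Z_1\|\sum_{j\ge1}\rho_j$.*

*Proof.* Put $W_t=e^{ih(X_t)}$, $\theta=EW_0$, $\Pi_0=1$ and $\Pi_t=W_1\cdots W_t$. Telescoping gives
$$E\Pi_n-\theta^n=\sum_{t=1}^n\theta^{n-t}E\big[\Pi_{t-1}(W_t-\theta)\big],\qquad \Pi_{t-1}=1+\sum_{k=1}^{t-1}\Pi_{k-1}(W_k-1).$$
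Insert the second identity into the first. The term $1$ contributes nothing, because $EW_t=\theta$. The term $\Pi_{k-1}(W_k-1)$ is $\mathcal F_k$-measurable and has modulus at most $|h(X_k)|$. Conditioning on $\mathcal F_k$, and using stationarity and $|\theta|\le1$, we get
$$|E\Pi_n-\theta^n|\le n\sum_{j\ge1}E\big(|h(X_0)|\,|E_0W_j-\theta|\big).\tag{3.2}$$

For $j\ge1$ split $X_j$ into three independent parts:
$$X_j=a_0Z_j+U_j+R_j,\qquad U_j=\sum_{1\le r<j}a_rZ_{j-r},\qquad R_j=\sum_{r\ge j}a_rZ_{j-r}.$$
Here $R_j$ is $\mathcal F_0$-measurable and $(Z_j,U_j)$ is independent of $\mathcal F_0$. Hence $E_0W_j=G_j(R_j)$, where
$$G_j(v)=1+E\int\big(e^{ih(y)}-1\big)\,g(y-U_j-v)\,dy.$$
This formula shows that $G_j$ is Lipschitz with constant $L\int|h|$. The mean $\theta$ of $G_j(R_j)$ is its best constant approximation in $L^2$, so
$$\|E_0W_j-\theta\|\le\|G_j(R_j)-G_j(0)\|\le L\|Z_1\|\,\rho_j\int|h|.\tag{3.3}$$
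The Cauchy–Schwarz inequality in (3.2) now gives (3.1). ∎

*Proof of Theorem 2.1.* Fix $c\in\mathbb R^s$, write $b=b_n$ and $\tau^2=c^{\mathsf T}\Sigma c$, and put
$$h_n(y)=(nb)^{-1/2}\sum_{l=1}^sc_lK\Big(\frac{x_l-y}b\Big),\qquad\mu_n=Eh_n(X_0),\qquad\xi_n=h_n(X_0)-\mu_n.$$
Then $c^{\mathsf T}T_n=\sum_{t=1}^n(h_n(X_t)-\mu_n)$. Since $K$ and $f$ are bounded densities,
$$\sup|h_n|\le M(nb)^{-1/2},\qquad\int|h_n|\le M(b/n)^{1/2},\qquad n\mu_n^2\le Mb.\tag{3.4}$$
A change of variables gives
$$n\|h_n(X_0)\|^2=\sum_{l,m=1}^sc_lc_m\int K(u)\,K\Big(u+\frac{x_m-x_l}b\Big)f(x_l-bu)\,du\ \longrightarrow\ \tau^2.\tag{3.5}$$
Indeed, the terms with $l=m$ converge by dominated convergence. The others vanish in the limit, because $\max(|u|,|u+a|)\ge|a|/2$ implies
$$\int K(u)K(u+a)\,du\le2\sup K\int_{|u|\ge|a|/2}K(u)\,du\to0\qquad(|a|\to\infty).$$

By (3.4) and (3.5), the right-hand side of (3.1) for $h=h_n$ is at most $Mn\cdot n^{-1/2}(b/n)^{1/2}=Mb^{1/2}$. Multiplying the difference in (3.1) by $e^{-in\mu_n}$, we obtain
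$$Ee^{ic^{\mathsf T}T_n}=\big(Ee^{i\xi_n}\big)^n+O(b^{1/2}).\tag{3.6}$$
Finally, $E\xi_n=0$, $nE\xi_n^2\to\tau^2$, and $E|\xi_n|^3\le M(nb)^{-1/2}E\xi_n^2=o(1/n)$. Taylor's formula gives $Ee^{i\xi_n}=1-\tau^2/(2n)+o(1/n)$, so (3.6) tends to $e^{-\tau^2/2}$. As $c$ was arbitrary, Lévy's continuity theorem completes the proof. ∎

The two remarks below are extensions and are not used in the proof of Theorem 2.1.

**Remark 1.** *Under (A.1) and (A.5), the conclusion of Theorem 2.1 holds if $Z_1$ merely has a bounded continuous density, for example if $\int|\phi|<\infty$.*

The density $f$ is still bounded and continuous, so it suffices to show that the right-hand side of (3.2) tends to zero for $h=h_n$. The formula for $G_j$, together with (3.4) and (A.1), gives
$$|G_j(v)-1|\le M(b/n)^{1/2},$$
$$|G_j(v)-G_j(0)|\le\sup g\int|h_n(y+v)-h_n(y)|\,dy\le M(nb)^{-1/2}|v|.$$
Thus $|E_0W_j-\theta|\le M(b/n)^{1/2}$ and $\|E_0W_j-\theta\|\le M(nb)^{-1/2}\rho_j$. Combine the first bound with $E|h_n(X_0)|\le M(b/n)^{1/2}$ and the second with (3.5). This yields
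$$nE\big(|h_n(X_0)|\,|E_0W_j-\theta|\big)\le M\min(b,\,b^{-1/2}\rho_j)\le M\rho_j^{2/3}.$$
The minimum tends to zero for each $j$, and $\sum\rho_j^{2/3}<\infty$ by (A.5). Dominated convergence finishes the argument.

**Remark 2.** *Under (B.1), the conclusion of Theorem 2.1 holds with (B.2) replaced by $\sum|a_r|<\infty$, the condition of Wu and Mielniczuk [10].*

A different telescoping sum gives (3.6) in this case, again without a martingale limit theorem. Take $h=h_n$ and put
$$D_{t,k}=E_kW_t-E_{k-1}W_t,\qquad d_j=\|D_{j,0}\|,\qquad Q_k=\prod_{t=1}^nE_kW_t.$$
The polynomial $\psi(u)=\prod_{t=1}^n(E_{k-1}W_t+uD_{t,k})$ satisfies $\psi(0)=Q_{k-1}$ and $\psi(1)=Q_k$. Also $E\psi'(0)=0$, because $E_{k-1}D_{t,k}=0$. For $0\le u\le1$ its factors lie in the unit disc, so $|\psi''(u)|\le2\sum_{t<t'}|D_{t,k}D_{t',k}|$. Taylor's formula and the Cauchy–Schwarz inequality give
$$|EQ_k-EQ_{k-1}|\le\sum_{1\le t<t'\le n}d_{t-k}\,d_{t'-k}.$$
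We have $Q_n=\Pi_n$ and $d_j=0$ for $j<0$. Moreover, $EQ_k\to\theta^n$ as $k\to-\infty$ by (3.3), which does not use (B.2). Summing over $k\le n$, we obtain
$$|E\Pi_n-\theta^n|\le n\Big(\sum_{j\ge0}d_j\Big)\Big(\sum_{j\ge1}d_j\Big).\tag{3.7}$$
The $d_j$ are bounded in the manner of [10]. Since $E_{-1}$ is an orthogonal projection, $d_0\le\|W_0-1\|\le Mn^{-1/2}$. For the same reason, and because $R_j-a_jZ_0$ is $\mathcal F_{-1}$-measurable,
$$d_j\le\|G_j(R_j)-G_j(R_j-a_jZ_0)\|\le M|a_j|(b/n)^{1/2}\qquad(j\ge1).$$
So (3.7) is $O(b^{1/2})$, and the rest of the proof is unchanged.
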